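\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pmin}{\Pi^{\min}}

\begin{document}

\title{How Much Can Information Soften Competition?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I bound the harm that information about consumers can do in differentiated price competition. Consumers have unit demand and bounded valuations, and firms never price below their known constant marginal costs. Let $g$ be the gap in surplus between a consumer's best and second-best options, and let $\Lambda=\int_0^\infty\sqrt{\Pr(g>x)}\,dx$. For any number of firms, any private signals and any equilibrium, industry profit and the consumers' loss relative to marginal-cost pricing are each at most $(2+\sqrt2)\Lambda$. The constant is best possible, and I find the exact worst case for every distribution of the gap. In every covered duopoly, however asymmetric, some private signals sustain a profit of at least a small universal multiple of $\Lambda$. By contrast, public segmentation of a duopoly never yields more than $18\,\E[g]$, and an unsegmented duopoly never yields more than $18$ times the sum of the minimax profits.
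\end{abstract}

\newpage
\section{Introduction}

\citet*{bbm15} find all the welfare outcomes that market segmentation can produce under monopoly. \citet{li} finds one extreme of the corresponding set for an oligopoly with differentiated products: a public segmentation allocates consumers efficiently and holds every firm to its minimax profit. This is the most that information can do for consumers.

This paper is about the opposite extreme. A platform or data broker that serves competing firms can tell each of them something different about each consumer. How far can it raise prices, and does it matter that the signals are private? \citet*{egkl} determine when firms can capture the entire surplus, and \citet*{bbm21} bound prices for a homogeneous good with captive consumers. I know of no earlier answer for a general distribution of valuations.

Two obstacles stand in the way. First, the argument of \citet{li} rests on a bound that treats each firm separately, because the worst case for a firm is that its rivals price at cost. High prices have no such benchmark, since each firm's high price is supported by the high prices of the others. Second, when consumers keep some surplus, a firm must be deterred from raising its price as well as from cutting it. The resulting equilibria may be mixed, asymmetric and inefficient.

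I show that one statistic governs the answer. I keep the model of \citet{li}, with unit demand, bounded valuations, known constant marginal costs, and no prices below cost. A consumer's \emph{gap} $g$ is the difference in surplus between her best and second-best options. Define
\begin{equation}\label{eq:Lambda}
\Lambda\equiv\int_0^\infty\sqrt{\Pr(g>x)}\,dx .
\end{equation}
Proposition \ref{prop:bound} gives the exact supremum of industry profit, and of consumer loss, over all markets with a given distribution of the gap and all information structures. It lies between $2\Lambda$ and $(2+\sqrt2)\Lambda$, and the upper constant cannot be improved. Proposition \ref{prop:lower} shows that $\Lambda$ is more than a worst case across markets. In \emph{each} covered duopoly, meaning one in which every product with positive surplus has a surplus of at least the largest gap, private signals sustain a profit of order $\Lambda$. Proposition \ref{prop:public} bounds profit in every duopoly when signals are public or absent. Table \ref{tab:summary} collects these results.

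\begin{table}[h]
\centering
\begin{tabular}{lll}
Information & Order of maximal profit & Markets\\
\hline\\[-0.35cm]
None & $\sup_x x\Pr(g\ge x)$ & every duopoly\\[0.15cm]
Public signals & $\int_0^\infty\Pr(g>x)\,dx$ & every duopoly\\[0.15cm]
Private signals & $\int_0^\infty\sqrt{\Pr(g>x)}\,dx$ & every covered duopoly\\[0.15cm]
\hline
\end{tabular}
\caption{Industry profit up to universal constants. The first row describes every equilibrium of the unsegmented market.}
\label{tab:summary}
\end{table}

Public signals suffice to amplify competition as far as possible, but they can be arbitrarily weaker than private signals at softening it. Take covered duopolies with $\Pr(g>x)=x^{-\alpha}$ for $1\le x<K$ and $g\le K$, and let $K$ grow. Profit under public segmentation stays bounded whenever $\alpha>1$. Profit under private signals stays bounded if and only if $\alpha>2$.

The logic is as follows. A firm that cannot tell a few loyal customers from a larger group of indifferent ones charges all of them a high price. Its rival, who cannot identify that group, then behaves as if it had loyal customers of its own. Loyalty is thereby passed to larger and larger groups at lower and lower prices. With two contenders for each consumer, halving the price allows the group to be four times as large, which is the source of the square root. Part of this effect needs neither elaborate signals nor a favorable equilibrium. Proposition \ref{prop:bit} shows that in a covered duopoly, one binary signal to one firm forces a square-root profit in every equilibrium.

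The bound in Proposition \ref{prop:bound} is exact. The other results identify orders of magnitude. Their constants are not optimized, and the one in Proposition \ref{prop:lower} is very small. I do not find the exact optimum of a given market.

Section 2 presents two examples. Section 3 contains the model, the results and their proofs, and Section 4 lists what remains open.

\paragraph{Related Literature:} The closest papers are \citet{bbm21} and \citet{egkl}. The former obtain a tight bound on prices given the distribution of the number of quotes that a consumer receives. They discovered that a small share of captives can support a profit of the order of its square root, and my first example is theirs. In my notation their valuations are all $0$ or $1$. The latter characterize full surplus extraction by aggregate incentive constraints. I borrow two ideas from this work. One is to add up the constraints that deter a uniform price cut, a device whose auction counterpart appears in \citet*{bbm17}. The other is to pool the consumers that a firm should not win with its own higher-paying customers, which I use in Step Three of the proof of Proposition \ref{prop:bound}. The solution of these constraints for an arbitrary distribution of the gap, the statistic $\Lambda$, and the market-by-market results are, to my knowledge, new.

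Public segmentation with captive consumers is studied by \citet*{bbm20}, \citet{sz} and \citet{tekdir}. These papers rely on closed-form equilibria, which are not available for the general duopolies of Proposition \ref{prop:public}. \citet*{bbm24} extend the consumer-optimal result to privately known costs. \citet*{xzz}, building on \citet{js}, prove that no information structure yields positive profit when products are homogeneous and valuations are bounded. That is a case with $\Lambda=0$ in Proposition \ref{prop:bound}. The building blocks in the proof of Proposition \ref{prop:lower} adapt the mixed equilibria of \citet{shilony}, \citet{varian} and \citet{narasimhan}.

\section{Two Examples}

Both examples have two firms with zero cost. The first shows where the square root comes from. The second shows how many mildly loyal consumers can stand in for a few very loyal ones.

\subsection{A Few Loyal Consumers}\label{sec:ex1}

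A mass $\varepsilon/2$ of consumers has valuations $(1,0)$, and another $\varepsilon/2$ has $(0,1)$. The rest are shoppers, with valuations $(1,1)$. The minimax profits sum to $\varepsilon$, which is also industry profit under full information. Here $\Lambda=\sqrt\varepsilon$.

Following \citet{bbm21}, give each firm a private list. The list contains the firm's loyal consumers and a mass $\delta$ of shoppers, without saying which is which. No shopper is on both lists, so a mass $m=1-\varepsilon-2\delta$ of shoppers is on neither. Each firm charges $1$ to the consumers on its list. To everyone else it charges a random price, which exceeds $q$ with probability $\min\{1,\delta(1-q)/(mq)\}$.

Off its list, a firm earns $\delta$ at each price that it uses and no more at any other price. On its list, a price $q\le1$ earns at most $q\varepsilon/2+\delta^2(1-q)/m$. So these strategies form an equilibrium when $2\delta^2=m\varepsilon$, and industry profit is then
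\[
\varepsilon+2\delta=\sqrt{\varepsilon(2-\varepsilon)} .
\]

\subsection{Adding Up Small Gaps}\label{sec:ex2}

Let $d=v_1-v_2$, and suppose that valuations are high enough for everyone to buy. Firm 1 wins a consumer if its price is below the \emph{threshold} $p_2+d$, and firm 2 wins her if its price is below the threshold $p_1-d$. A firm's incentives depend only on the joint distribution of its own price and its own threshold.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
Pair & $d$ & $(p_1,p_2)$ & Firm 1: price, threshold & Firm 2: price, threshold\\
\hline
First & $2$ & $(3,2)$ & $(3,4)$ & $(2,1)$\\
 & $0$ & $(2,3)$ & $(2,3)$ & $(3,2)$\\
\hline
Second & $1$ & $(2,2)$ & $(2,3)$ & $(2,1)$\\
 & $1$ & $(3,3)$ & $(3,4)$ & $(3,2)$\\
\hline
\end{tabular}
\caption{Two pairs of consumers that give the firms the same incentives}
\label{tab:splice}
\end{table}

The two pairs in Table \ref{tab:splice} look the same to each firm. So two consumers with gap $1$ can replace one consumer with gap $2$, provided that an indifferent consumer at the right prices is removed as well. In the same way, $n$ consumers with gap $t$ can replace one consumer with gap $nt$ and $n-1$ indifferent consumers. I call this \emph{splicing}.

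Informally, the first example suggests that a mass $\varepsilon_k$ of consumers with gap $t_k$ is worth about $t_k\sqrt{\varepsilon_k}$. If several such groups are used in separate segments, they must share the shoppers, and profit is of order $(\sum_k t_k^2\varepsilon_k)^{1/2}$. Splicing lets each group build on the high prices that more loyal groups have already created. It raises profit to the order of $\sum_k t_k\sqrt{\varepsilon_k}$, which is a discrete version of $\Lambda$ when the masses fall geometrically.

\section{Model and Results}

There are $N\ge2$ firms and a unit mass of consumers, each of whom buys at most one unit. I measure valuations and prices net of marginal cost, so prices are nonnegative. A product with a negative net valuation is never bought, and replacing that valuation by zero affects no payoff. A \emph{market} is therefore a Borel distribution of $v\in\mathbb R_+^N$ with bounded support and $\max_iv_i>0$. A consumer obtains $v_i-p_i$ from firm $i$, and zero if she does not buy.

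An \emph{information structure} is a joint distribution of $v$ and one signal for each firm. It is \emph{public} if all firms see the same signal. Firms observe their signals and set prices simultaneously, possibly at random. In an \emph{equilibrium}, consumers choose optimally at every price vector, breaking ties by any measurable and possibly random rule, and each firm best responds after almost every signal. I write $\pi_i$ for firm $i$'s profit and $\Pi$ for industry profit. A consumer's \emph{loss} $L$ is $\max_iv_i$ minus her payoff. Her payment is at most her loss, so $\Pi\le\E[L]$.

The gap $g$ is the largest coordinate of $v$ minus the second largest, and $\bar g$ is its essential supremum. \citet{li} shows that firm $i$ earns at least
\[
\pi_i^*\equiv\sup_{x>0}\;x\Pr\Big(v_i-\max_{j\ne i}v_j\ge x\Big)
\]
in every equilibrium under every information structure, and that a public segmentation attains all these bounds at once. Let $\Pmin\equiv\sum_i\pi_i^*$. Under full information it is an equilibrium for the favorite firm to charge $g$ and the others to charge zero, which yields $\E[g]$. With $\Lambda$ as in \eqref{eq:Lambda},\footnote{Up to normalization, the three rows of Table \ref{tab:summary} are the weak-$L^1$, $L^1$ and Lorentz $L^{2,1}$ sizes of the gap.}
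\[
\Pmin\le\E[g]\le\Lambda\le\bar g .
\]

For an integrable $X\ge0$, let $X^*(s)\equiv\inf\{x\ge0:\Pr(X>x)\le s\}$ be its decreasing rearrangement. For $u\in[0,1]$, the total of $X$ over the mass $u$ on which it is largest is
\[
T_X(u)\equiv\int_0^uX^*(s)\,ds=\int_0^\infty\min\{u,\Pr(X>x)\}\,dx .
\]
I use two standard facts: $T_X$ is monotone and subadditive in $X$, and $\E(X-q)^+=\max_{z\in[0,1]}\{T_X(z)-zq\}$. My first result is stated in terms of the equation
\begin{equation}\label{eq:B}
B(u)=T_g(u)+\int_0^u\sup_{z\in[0,1]}\frac{B(z)}{s+z}\,ds,\qquad u\in[0,1].
\end{equation}

\begin{proposition}\label{prop:bound}
Fix a distribution of the gap with bounded support. Equation \eqref{eq:B} has a unique nonnegative solution $B$ that is bounded by a multiple of $u^{2/3}$. Moreover:
\begin{enumerate}
\item[(a)] In every market with this distribution of the gap, for every number of firms, information structure and equilibrium, $T_L\le B$. In particular, $\Pi\le\E[L]\le B(1)$.
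\item[(b)] There are symmetric duopolies with this distribution of the gap, together with information structures and efficient equilibria, in which $\Pi$ is arbitrarily close to $B(1)$.
\item[(c)] $2\Lambda\le B(1)\le(2+\sqrt2)\Lambda$, with equality on the right when the gap is constant.
\end{enumerate}
\end{proposition}

Part (a) also limits how concentrated the harm can be: no group of consumers of mass $u$ loses more than $B(u)$ in total.

\begin{proof}
There are four steps.

\paragraph{Step One: The Equation.} Consider the nonnegative functions on $[0,1]$ with $F(0)=0$ and $\|F\|\equiv\sup_{u>0}|F(u)|/u^{2/3}<\infty$. They form a complete metric space. Define
\[
\widehat F(s)\equiv\sup_{z\in[0,1]}\frac{F(z)}{s+z},\qquad \M F(u)\equiv\int_0^u\widehat F(s)\,ds .
\]
The operator $\M$ is monotone and sublinear. Since $\sup_{z\ge0}z^{2/3}/(s+z)=2^{2/3}s^{-1/3}/3$, it is a contraction with modulus $2^{-1/3}$. Also $T_g(u)\le\bar gu$. So $B=T_g+\M B$ has a unique solution, and iteration converges to it from any starting point. By monotonicity, for every $F$ in the space,
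\begin{equation}\label{eq:compare}
F\le T_g+\M F\ \Rightarrow\ F\le B,\qquad\quad F\ge T_g+\M F\ \Rightarrow\ F\ge B .
\end{equation}
The formula for $\E(X-q)^+$ gives, for $q,s>0$,
\begin{equation}\label{eq:dual}
\widehat{T_X}(s)>q\iff\E(X-q)^+>sq .
\end{equation}

\paragraph{Step Two: Uniform Price Cuts.}

\begin{lemma}\label{lem:cut}
In every equilibrium, $q\Pr(L-g>q)\le\E(L-q)^+$ for all $q>0$.
\end{lemma}

\begin{proof}
For each firm, consider the deviation that lowers all its prices above $q$ to $q$. I add up the gains from these $N$ deviations, one consumer at a time. The firm that serves a consumer keeps her and loses at most $(L-q)^+$. No other firm loses anything on her. If $L-g>q$, her payoff is strictly less than $v_j-q$ for each of her two best firms $j$. At least one of the two does not serve her. That firm's price must exceed $q$, and its deviation wins her and gains $q$. In equilibrium the sum of the gains is at most zero.
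\end{proof}

Let $Y=(L-g)^+$. If $0<q<Y^*(s)$, then $\Pr(Y>q)>s$, so Lemma \ref{lem:cut} and \eqref{eq:dual} give $\widehat{T_L}(s)>q$. Hence $Y^*\le\widehat{T_L}$. Because $L\le g+Y$,
\[
T_L\le T_g+T_Y\le T_g+\M T_L ,
\]
and \eqref{eq:compare} proves (a). If $g=0$ almost surely, then $B=0$ and (b) and (c) are trivial. From now on assume $\E[g]>0$.

\paragraph{Step Three: Markets That Approach the Bound.} Let $B_0=0$ and $B_{n+1}=T_g+\M B_n$. These functions increase to $B$, and by induction $B_n(u)\le n\bar gu$ and $\widehat B_n\le n\bar g$. Fix $n\ge1$. Each consumer has an index $s$, uniform on $(0,1)$, and a favorite firm chosen by a fair coin. She values her favorite at $p(s)\equiv g^*(s)+\widehat B_n(s)$ and the other firm at $\widehat B_n(s)$. This market has the required distribution of the gap, and $T_p=B_{n+1}$.

Let $W$ be the distribution of $p$, let $J(x)=\int_{y>x}y\,W(dy)$, and let $X=\widehat B_{n+1}(s)\ge\widehat B_n(s)$. By \eqref{eq:dual}, $\Pr(X>x)=\min\{1,\E(p-x)^+/x\}$. So $X$ has a density, which is at most $J(x)/x^2$.

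Tell each firm only a recommended price. The favorite is told $p(s)$. The other firm is told a price $y$ drawn from $\one\{y>X\}\,y\,W(dy)/J(X)$, which exceeds the consumer's valuation for that firm. If the firms obey, she buys from her favorite and pays her full valuation. The joint distribution of $(X,y)$ is at most $\one\{x<y\}\,(y/x^2)\,dx\,W(dy)$.

Consider a firm that is told $y$. It serves a mass $W(dy)/2$ of consumers, and at a higher price it would serve nobody. At a price $q<y$ it attracts only additional consumers with $X\ge q$. Their mass is at most
\[
\tfrac12W(dy)\int_q^y\frac{y}{x^2}\,dx=\tfrac12W(dy)\Big(\frac yq-1\Big).
\]
So its revenue is at most $y\,W(dy)/2$, and obedience is optimal. Industry profit is $B_{n+1}(1)$, which proves (b).

\paragraph{Step Four: Evaluating the Bound.} The function $F(u)=\sqrt u\int_0^ug^*(s)s^{-1/2}ds$ is at most $2\bar gu$ and satisfies $F'=g^*+F/(2u)$ almost everywhere. Since $\widehat F(u)\ge F(u)/(2u)$, it follows that $F\le T_g+\M F$. Hence $B(1)\ge F(1)=2\Lambda$.

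For the upper bound I first derive an identity. Treat $\tau=\widehat B$ and $p=g^*+\tau$ as random variables on $(0,1)$. Both are square integrable, because $\tau(s)=O(s^{-1/3})$, and $T_p=B$. Let $r=\tau(1)>0$. Then $p\ge\tau\ge r$ and $\E(p-r)^+=r$, so $B(1)=\E[p]=2r$. By \eqref{eq:dual}, $q\Pr(\tau>q)=\E(p-q)^+$ for $q\ge r$. Integrating over $q\ge r$ gives $\E[\tau^2]-r^2=\E[(p-r)^2]$, that is,
\begin{equation}\label{eq:identity}
\tfrac12B(1)^2=\E[p^2-\tau^2].
\end{equation}
In addition $B'(u)\ge\tau(u)\ge B(u)/(2u)$ almost everywhere, so $B(u)\le\sqrt u\,B(1)$.

Let $B^\varepsilon$ be the solution when the gap is $1$ with probability $\varepsilon$ and $0$ otherwise. In that case $p^2-\tau^2$ equals $2p-1$ on $(0,\varepsilon)$ and zero elsewhere. So \eqref{eq:identity} gives
\[
\tfrac12B^\varepsilon(1)^2=2B^\varepsilon(\varepsilon)-\varepsilon\le2\sqrt\varepsilon\,B^\varepsilon(1)-\varepsilon ,
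\]
and therefore $B^\varepsilon(1)\le(2+\sqrt2)\sqrt\varepsilon$. When $\varepsilon=1$ the display holds with equality. Since $B^1(1)\ge2$, this forces $B^1(1)=2+\sqrt2$, and scaling covers every constant gap.

For a general distribution, let $G(u)=\int_0^{\bar g}B^{\Pr(g>x)}(u)\,dx$. This function is well defined and at most $\bar gB^1$, because $B^\varepsilon$ increases with $\varepsilon$. Sublinearity of $\M$ gives $G\ge T_g+\M G$. By \eqref{eq:compare}, $B(1)\le G(1)\le(2+\sqrt2)\Lambda$.
\end{proof}

The markets in Step Three are special. Every consumer pays her full valuation, so no firm is tempted to raise its price. My second result takes the market as given, and consumers may keep almost all of the surplus.

\begin{definition}
A duopoly is \emph{covered} if, almost surely and for each $i$, either $v_i=0$ or $v_i\ge\bar g$.
\end{definition}

This includes the market of Section \ref{sec:ex1} and every Hotelling market with a high enough base valuation. It places no restriction on the distribution of $d\equiv v_1-v_2$. In a covered duopoly, a consumer with $|d|<\bar g$ values both products at $\bar g$ or more.

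\begin{proposition}\label{prop:lower}
In every covered duopoly, some information structure has an equilibrium with $\Pi\ge\Lambda/18000$.
\end{proposition}

Some assumption on valuations is needed. If the shoppers of Section \ref{sec:ex1} had valuations $(\varepsilon,\varepsilon)$, total surplus would be below $2\varepsilon$, while $\Lambda$ would still be $\sqrt\varepsilon$.

\begin{proof}
I first construct equilibria for artificial markets. I then splice actual consumers into them.

\paragraph{Step One: Plans and Blocks.} A \emph{plan} is a finite measure on triples $(d,p_1,p_2)$ with nonnegative prices. The thresholds are $\theta_1=p_2+d$ and $\theta_2=p_1-d$. A plan is \emph{obedient} if, outside a null set, $p_1-p_2=d$ occurs only when one price is zero, and if
\begin{equation}\label{eq:obey}
\int\varphi(p_i)\one\{\varphi(p_i)\le\theta_i\}\le\int p_i\one\{p_i\le\theta_i\}
\end{equation}
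for each $i$ and each measurable $\varphi\ge0$. Its profit is the sum of the right-hand sides. Sums and mixtures of obedient plans are obedient. So is the full-information plan, which has prices $(d^+,d^-)$.

Suppose that the consumers of the market are assigned prices according to an obedient plan, with $p_i\le v_i$ for both $i$. Tell each firm only its own price. Let indifferent consumers buy, choosing the more expensive of two tied products. Then the right side of \eqref{eq:obey} is firm $i$'s profit, and the left side bounds its profit from a deviation. So obeying is an equilibrium.

A \emph{block} has a mass $m>0$, a length $\ell>0$, lowest prices $a_1,a_2>0$, and a \emph{host}, which is another block or the block itself. Write $b_i=a_i+\ell$, and mark the host's variables with a tilde. Throughout, $\{i,j\}=\{1,2\}$. When firm $j$ is given the block's label, it charges $a_j+Z_j$. Here $Z_j$ is independent of everything else, and
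\begin{equation}\label{eq:Z}
\Pr(Z_j\ge z)=\frac{a_i(\ell-z)}{\ell(a_i+z)}\quad\text{for }0\le z\le\ell,\qquad\text{with density }\ \frac{a_ib_i}{\ell(a_i+z)^2}.
\end{equation}
The block has three groups of consumers.
\begin{itemize}
\item A mass $m$ with $d=a_1-a_2$ is \emph{contested}. Both firms are given the block's label, so $\theta_i=a_i+Z_j$.
\item For each $i$, a mass $ma_i/\ell$ is \emph{reserved} for firm $i$. These consumers have $d=b_1-\tilde a_2$ if $i=1$, and $d=\tilde a_1-b_2$ if $i=2$. Firm $i$ is given the block's label and firm $j$ the host's. So $\theta_i=b_i+\tilde Z_j$ and $\theta_j=\tilde a_j-\ell+Z_i$.
\end{itemize}

\begin{lemma}\label{lem:block}
Take a finite collection of blocks that contains all their hosts. Suppose that for every block $(m,\ell,a)$ and each $i$, the blocks $(m',\ell',a')$ that it hosts satisfy $b_i'\ge a_i$ and
\begin{equation}\label{eq:host}
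\sum\frac{m'a_1'a_2'}{\ell'^2}\cdot\frac{a_i}{b_i'}\le\frac{mb_i}{\ell}.
\end{equation}
Then the collection is an obedient plan, and firm $i$ earns $ma_ib_i/\ell$ from each block.
\end{lemma}

\begin{proof}
Ties have measure zero. Given its label, a firm's price is independent of its threshold. So it suffices to show that every price in $[a_i,b_i]$ is optimal given the label. By \eqref{eq:Z}, the price $a_i+z$ in this interval earns
\[
(a_i+z)\Big(m\Pr(Z_j\ge z)+\frac{ma_i}\ell\Big)=\frac{ma_ib_i}{\ell}.
\]
The price $b_i+\delta$ sells only to reserved consumers. Each buys with probability at most $\tilde a_i/(\tilde a_i+\delta)\le b_i/(b_i+\delta)$, so this price earns no more.

The price $a_i-\delta$, with $0<\delta<a_i$, loses $\delta mb_i/\ell$ on the contested and reserved consumers. It attracts a consumer reserved for firm $j$ in a hosted block when $Z_j'\ge\ell'-\delta$. This has probability at most $a_i'\delta/(\ell'(b_i'-\delta))$, a bound that is at least one if $\delta\ge\ell'$. The gain from that block is therefore at most
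\begin{equation}\label{eq:gain}
\delta\,\frac{m'a_1'a_2'}{\ell'^2}\cdot\frac{a_i-\delta}{b_i'-\delta}\le\delta\,\frac{m'a_1'a_2'}{\ell'^2}\cdot\frac{a_i}{b_i'} .
\end{equation}
By \eqref{eq:host}, the gains do not exceed the loss.
\end{proof}

\paragraph{Step Two: Ladders.} Fix $f>0$ and $\mu\in[-f,f]$. Call a consumer \emph{neutral} if $d=\mu$. Put $e_1=\mu^+$ and $e_2=\mu^-$, and call $(x,y)=(p_1-e_1,p_2-e_2)$ the \emph{adjusted prices}. For a scale $P\ge10f$ and a weight $w>0$, the \emph{floating ladder} consists of the following three blocks.
\begin{center}
\begin{tabular}{lcccl}
Block & $(a_1,a_2)$ & $\ell$ & $m$ & Host\\
\hline
Top & $(2P+e_1,\ P+e_2)$ & $P$ & $w$ & Top\\
Middle & $(P+e_1,\ P+e_2)$ & $P$ & $w$ & Top\\
Bottom & $(f+e_1,\ f+e_2)$ & $P-f$ & $2w\ell^2/(a_1a_2)$ & Middle\\
\hline
\end{tabular}
\end{center}
All its consumers are neutral, except for three groups.
\begin{center}
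\begin{tabular}{lccc}
Group & $d-\mu$ & Mass & Adjusted prices\\
\hline
Top, contested & $P$ & $w$ & $[2P,3P]\times[P,2P]$\\
Top, reserved for firm 1 & $2P$ & $\le2.1w$ & $[2P,3P]\times[P,2P]$\\
Middle, reserved for firm 1 & $P$ & $\le1.1w$ & $[P,2P]\times[P,2P]$\\
\hline
\end{tabular}
\end{center}

The \emph{anchored ladder} replaces Top by an \emph{anchor}: a mass $2w$ of consumers with $d=2P+e_1$ at the prices $(2P+e_1,0)$. The anchor hosts Middle, with $\tilde a=(2P+e_1,0)$ and $\tilde Z_1=\tilde Z_2=0$. The non-neutral consumers of this ladder have mass at most $3.1w$. All of them have $d=2P+e_1$ and $p_2=0$.

\begin{lemma}\label{lem:ladder}
Each ladder is obedient, uses a mass of at most $3wP^2/f^2$ of neutral consumers, and has profit at least $2wP^2/f$. On $[f,P]^2$, the adjusted prices of its contested Bottom consumers have density at least
\begin{equation}\label{eq:density}
\frac{2wP^2}{(x+f)^2(y+f)^2}.
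\end{equation}
\end{lemma}

\begin{proof}
The conditions $b_i'\ge a_i$ hold by inspection. One of $e_1,e_2$ is zero and the other is at most $P/10$. So $a_1a_2/\ell^2$ is at most $2.2$ for Top and at most $1.1$ for Middle. With Top as the host, \eqref{eq:host} follows from
\[
2.2\cdot\tfrac{2.1}{3.1}+1.1\le3\quad(i=1),\qquad\quad(2.2+1.1)\cdot\tfrac{1.1}{2.1}\le2\quad(i=2).
\]
With Middle as the host, its left side is $2w$ and its right side is at least $2w$. So the floating ladder is obedient.

For the anchored ladder, the proof of Lemma \ref{lem:block} still applies to the labels Middle and Bottom. With the anchor's label, no threshold exceeds the firm's price, so neither firm gains by raising it. Firm 2 cannot cut its price. A cut of $\delta$ by firm 1 loses $2w\delta$ and, by \eqref{eq:gain}, gains at most $1.1w\delta$.

The total mass of Bottom is $2w\ell(\ell+a_1+a_2)/(a_1a_2)\le2wb_1b_2/(a_1a_2)\le2wP^2/f^2$. The other neutral consumers have mass at most $3.2w\le wP^2/f^2$. The profit from Bottom is $2w\ell(b_1/a_2+b_2/a_1)\ge2w(0.9P)(1.5P/f)$. Finally, by \eqref{eq:Z}, its contested consumers have density $2wb_1b_2(x+e_2)^{-2}(y+e_1)^{-2}$.
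\end{proof}

\paragraph{Step Three: Splicing.} Take a floating ladder whose scale $P$ is an integer multiple of some $t\ge f$. Each non-neutral consumer has $d=\mu+nt$ for an integer $n\ge1$, and adjusted prices $(x,y)$ with $x\ge nt$. Remove her, and
\begin{itemize}
\item add $n$ consumers with $d=\mu+t$, at the adjusted prices $(x-(n-h)t,\ y+(h-1)t)$ for $h=1,\dots,n$;
\item delete $n-1$ neutral consumers, at the adjusted prices $(x-(n-h)t,\ y+ht)$ for $h=1,\dots,n-1$.
\end{itemize}
The deleted consumers will come from other ladders. All these points lie in the rectangle $[f,3P]\times[f,4P]$.

\begin{lemma}\label{lem:splice}
Splicing leaves the measure of $(p_i,\theta_i)$ unchanged for each $i$, and it creates no ties. It adds a mass of at most $6.3wP/t$. The deleted consumers have density at most $17w/(Pt)$.
\end{lemma}

\begin{proof}
Subtract $e_i$ from firm $i$'s price and threshold. For firm 1, added consumer $h$ and deleted consumer $h$ both have price $x-(n-h)t$ and threshold $y+ht$, so they cancel. Added consumer $n$ remains, with the pair $(x,y+nt)$ of the removed consumer. For firm 2, added consumer $h+1$ and deleted consumer $h$ both have price $y+ht$ and threshold $x-(n-h)t$. Added consumer $1$ remains, with the pair $(y,x-nt)$ of the removed consumer. Every added consumer has the same value of $\theta_1-p_1$ as the removed one, so there are no new ties.

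The added mass is at most $(1+2\cdot2.1+1.1)wP/t$. By \eqref{eq:Z}, each price in Top or Middle has density at most $2/P$. So each of the three groups has density at most $4/P^2$ times its mass, on a square of side $P$. Its deletions are translates of that square whose first coordinates are spaced $t$ apart, and almost every point lies in at most $P/t$ of them. The total density is at most $4.2w\cdot(4/P^2)\cdot(P/t)$.
\end{proof}

\paragraph{Step Four: Assembling the Market.} Assume $\Lambda>0$ and set $f=\Lambda/6000$. If $\Pr(g>f)\ge1/2$, full information already yields $f/2$. Otherwise, set aside a \emph{pool} of mass $1/2$ with $|d|\le f$. Label the firms so that $\int_0^\infty\sqrt{\Pr(d>x)}\,dx\ge\Lambda/2$.

Give consumers ranks in $(0,1)$ in decreasing order of $d$, breaking ties at random. For $k\ge1$, \emph{class} $k$ consists of the ranks between $100^{-k-1}$ and $100^{-k}$. It has mass $0.99\cdot100^{-k}$, and its members have $d^+\ge d_k\equiv(d^+)^*(100^{-k})$. Now
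\[
\frac\Lambda2\le\int_0^1\frac{(d^+)^*(s)}{2\sqrt s}\,ds\le9\sum_{k\ge1}10^{-k}d_k ,
\]
so $\sum_k10^{-k}d_k\ge333f$. Hence there is a first index $k_0$ with $d_{k_0}\ge22f$. Below, all indices are at least $k_0$. These classes are disjoint from the pool.

Draw one type from the pool and one from each class, independently. I construct a plan for each draw, using at most mass $1/2$ of the type from the pool and at most mass $0.99\cdot100^{-k}$ of the type from class $k$. The construction is measurable in the draw, so the average of these plans uses only consumers who are present in the market. Everyone left over is given full-information prices. It therefore suffices to obtain profit $f/3$ for almost every draw.

Let $\mu$ be the value of $d$ drawn from the pool, and $\mu+t_k$ the value drawn from class $k$. The $t_k$ are nondecreasing and lie in $[21f,2\bar g]$. With $\gamma=10^{-4}$, define
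\[
S_k=\sum_{h\ge k}10^{-h}t_h,\qquad R_k=\gamma10^kS_k=\gamma\sum_{h\ge0}10^{-h}t_{k+h}.
\]
The $R_k$ are nondecreasing and below $\bar g/1000$, and $S_{k_0}\ge333f-23f/9\ge300f$. Build one ladder for each class.
\begin{itemize}
\item If $t_k\ge R_k$, use an anchored ladder with scale $P_k=(t_k-e_2)/2\ge\frac{10}{21}t_k$. Its non-neutral consumers have $d=\mu+t_k$.
\item If $t_k<R_k$, use a floating ladder with scale $P_k=t_k\lfloor R_k/t_k\rfloor$, and splice it with $t=t_k$.
\end{itemize}
In both cases $P_k\ge10f$ and $P_k\ge\frac{10}{21}R_k$. Give the ladder the weight $w_k=100^{-k}t_k/(10P_k)$. It then uses at most mass $0.66\cdot100^{-k}$ from class $k$. Also
\[
w_hP_h^2\ge\frac{\gamma}{21}10^{-h}t_hS_h\ge\frac\gamma{42}\big(S_h^2-S_{h+1}^2\big),
\]
and summing gives
\begin{equation}\label{eq:energy}
\sum_{h\ge k}w_hP_h^2\ge\frac{\gamma S_k^2}{42}.
\end{equation}

I next check that the consumers to be deleted exist. Suppose that ladder $k$ floats. Then $10^{-k}t_k<\gamma S_k$, so $S_{k+1}\ge(1-\gamma)S_k$. For $h>k$ this gives
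\[
P_h\ge\tfrac{10}{21}R_{k+1}\ge\tfrac{100}{21}(1-\gamma)R_k\ge4P_k .
\]
Take a point at which some deletion occurs. Let $k$ be the first floating ladder whose rectangle $[f,3P_k]\times[f,4P_k]$ contains the point. By Lemma \ref{lem:splice}, the density deleted there by all ladders together is at most
\[
\sum_{h\ge k}\frac{1.7\cdot100^{-h}}{P_h^2}\le\frac{2\cdot100^{-k}}{P_k^2}.
\]
The point lies in $[f,P_h]^2$ for every $h>k$. By \eqref{eq:density}, \eqref{eq:energy} and $S_k\ge10^{-k}P_k/\gamma$, those ladders supply neutral consumers there with density at least
\[
\frac{2}{(3.1P_k)^2(4.1P_k)^2}\cdot\frac{\gamma S_{k+1}^2}{42}
\ \ge\ \frac{(1-\gamma)^2}{81\cdot42\,\gamma}\cdot\frac{100^{-k}}{P_k^2}
\ >\ \frac{2\cdot100^{-k}}{P_k^2}.
\]
So the sum of the ladders remains a nonnegative measure after all the splicing. It is finite, because the $P_k$ are bounded and the weights fall geometrically. By Lemmas \ref{lem:ladder} and \ref{lem:splice} it is obedient, and splicing has not changed its profit.

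Let $Q=\sum_kw_kP_k^2$. By \eqref{eq:energy}, $Q\ge\gamma(300f)^2/42>f^2/6$. Multiply all masses by $f^2/(6Q)<1$. By Lemma \ref{lem:ladder}, the plan now uses at most mass $1/2$ of neutral consumers, and its profit is at least $f/3=\Lambda/18000$.

It remains to check that $p_i\le v_i$. In a spliced ladder, all prices are at most $4.1R_k<\bar g$ and all consumers have $|d|<\bar g$, so coverage applies. In an anchored ladder, $p_1\le\mu+t_k\le\bar g\le v_1$. Its consumers from class $k$ have $p_2=0$, and its neutral consumers have $p_2\le t_k\le v_1-\mu=v_2$.
\end{proof}

My third result shows that public signals cannot do the same. It does not require coverage.

\begin{proposition}\label{prop:public}
Consider any duopoly. Every equilibrium of the unsegmented market has $\Pmin\le\Pi\le18\,\Pmin$. The supremum of $\Pi$ over public information structures and their equilibria lies between $\E[g]$ and $18\,\E[g]$.
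\end{proposition}

\begin{proof}
Both lower bounds were noted above. The second upper bound follows from the first: apply it in each segment, use $\Pmin\le\E[g]$ there, and average. So fix an equilibrium of the unsegmented market, with price distributions $F_1$ and $F_2$. Write $R=\Pmin$, and let $D_i(p,y)$ be firm $i$'s demand when it charges $p$ and its rival charges $y$.

\paragraph{Step One: Some Firm Earns at Most $6R$.} I may assume that both profits are positive. Then the top $b_i$ of the support of $F_i$ is positive and finite. Choose optimal prices $p_i^n\to b_i$, with $p_i^n=b_i$ if $F_i$ has an atom there. Let $\bar D_i(y)=\limsup_nD_i(p_i^n,y)$. Then
\begin{equation}\label{eq:top}
\bar D_i(y)\le\Pr(v_i\ge b_i,\ v_i-v_j\ge b_i-y),\qquad\int\bar D_i\,dF_j\ge\frac{\pi_i}{b_i},
\end{equation}
where the second inequality is the reverse Fatou lemma.

Let $A$ be the set of consumers with $\max\{v_1-b_1,v_2-b_2\}\ge0$, and let $M$ be its mass. At the prices $(b_1,b_2)$, let $M_i$ be the mass in $A$ that strictly prefers firm $i$ to firm $j$, and $M_0$ the mass that is indifferent between them. By \eqref{eq:top}, $\bar D_i(y)\le M_i$ for $y<b_j$, and $\bar D_i(b_j)\le M_i+M_0$. The value at $b_j$ matters only if $F_j$ has an atom there. If both distributions have atoms at the top, then $\bar D_i(b_j)=D_i(b_i,b_j)$, and the two firms' sales to the indifferent consumers sum to at most $M_0$. In every case, the essential suprema of $\bar D_1$ under $F_2$ and of $\bar D_2$ under $F_1$ sum to at most $M$. Label the firms so that $\bar D_1(y)\le M/2$ for $F_2$-almost every $y$.

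Put $z=b_1/3$ and $q=2b_1/3$. I claim that for $F_2$-almost every $y$, with $\alpha=\bar D_1(y)$,
\begin{equation}\label{eq:double}
D_1(q,y)\ge2\alpha-R/z .
\end{equation}
The consumers counted in \eqref{eq:top} strictly prefer to buy from firm 1 at $q$. So $D_1(q,y)\ge\alpha$, which proves the claim if $\alpha\le R/z$.

Suppose instead that $\alpha>R/z$. By \eqref{eq:top} and the definition of $\pi_1^*$, we have $b_1-y\le\pi_1^*/\alpha$. So $\eta\equiv y-q\ge z-\pi_1^*/\alpha>0$, and $R\eta\ge Rz-\pi_1^*z=\pi_2^*z$. Hence $\Pr(v_2-v_1\ge\eta)\le\pi_2^*/\eta\le R/z$. Every consumer in $A$ with $v_2-v_1<\eta$ has $v_1-q>v_2-y$. She also has $v_1-q>0$, because either $v_1\ge b_1$ or $v_2\ge b_2\ge y$. Thus $D_1(q,y)\ge M-R/z$, and \eqref{eq:double} follows.

Since the price $q$ is not a profitable deviation,
\[
\pi_1\ge q\Big(\frac{2\pi_1}{b_1}-\frac Rz\Big)=\frac43\pi_1-2R ,
\]
which gives $\pi_1\le6R$.

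\paragraph{Step Two: Its Rival Earns at Most $12R$.} Suppose that $\pi_1\le6R$ and $\pi_2>0$. Let $a$ be the bottom of the support of $F_2$. Optimal prices arbitrarily close to $a$ show that $\pi_2\le a\Pr(v_2\ge a)$, so $a>0$. At the price $2a/3$, firm 1 sells to every consumer with $v_2\ge a$ and $v_2-v_1<a/3$. Therefore
\[
\pi_1\ge\frac{2a}3\Big(\frac{\pi_2}a-\frac{3\pi_2^*}a\Big),
\]
and $\pi_2\le\frac32\pi_1+3\pi_2^*\le12R$.
\end{proof}

\citet{li} gives conditions under which the consumer-optimal segmentation strictly lowers every firm's profit relative to the unsegmented market. Proposition \ref{prop:public} shows that in a duopoly it lowers industry profit by at most a universal factor. This fails with four firms. In Section \ref{sec:ex1}, split each firm into two: one that can serve only the consumers on its list, and one that can serve only the others. The same strategies form an equilibrium of an unsegmented market with $\Pi=\sqrt{\varepsilon(2-\varepsilon)}$ and $\Pmin=\E[g]=\varepsilon$.

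Proposition \ref{prop:lower} uses intricate signals and selects an equilibrium. My last result obtains the square-root effect of any one loyal group without doing either.

\begin{proposition}\label{prop:bit}
In a covered duopoly, fix $x>0$ and let $\varepsilon=\Pr(v_1-v_2\ge x)$. There is a binary signal for firm 1, with no signal for firm 2, under which every equilibrium has $\Pi\ge x\sqrt\varepsilon/12$.\footnote{If valuations have a density, payoffs are continuous in prices, so an equilibrium exists by the theorem of \citet{glicksberg}.}
\end{proposition}

\begin{proof}
Assume $\varepsilon>0$, so that $x\le\bar g$. Flag every consumer with $d\ge x$, and flag each other consumer with probability $\beta=\frac23\sqrt\varepsilon$. Only firm 1 sees the flag. If $\Pr(d\ge x/4)\ge1/2$, then $\pi_1\ge\pi_1^*\ge x/8$. So suppose that $\Pr(d<x/4)>1/2$, and take an equilibrium with $\pi_1<x\sqrt\varepsilon/4$.

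Let $\rho(q)$ be firm 1's revenue from the consumers with $d<x$ if it charges all of them $q$. It could charge $q$ to the unflagged consumers, so $(1-\beta)\rho(q)\le\pi_1$. On the flagged consumers, a price $q\le x/2$ therefore earns at most
\[
\frac{\varepsilon x}2+\frac{\beta}{1-\beta}\,\pi_1\le\frac{\varepsilon x}{2}+2\sqrt\varepsilon\,\pi_1<\varepsilon x .
\]
Prices just below $x$ guarantee arbitrarily close to $\varepsilon x$. So flagged consumers are almost surely charged more than $x/2$. By charging $x/4$, firm 2 then wins every flagged consumer with $d<x/4$, since coverage gives her $v_2\ge\bar g$. Hence $\pi_2\ge\beta x/8=x\sqrt\varepsilon/12$.
\end{proof}

\section{Conclusion}

In the unit-demand model with bounded valuations, the distribution of the gap between a consumer's two best options bounds the harm that information can do. Whatever firms know, consumers lose at most $(2+\sqrt2)\Lambda$ relative to marginal-cost pricing. In a covered duopoly, private signals can always produce a profit of that order. Requiring that two competitors receive the same data preserves the consumer-optimal outcome of \citet{li}, and it caps their profit at a constant multiple of what they earn under full information.

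Three questions remain open: the best constants in Propositions \ref{prop:lower} and \ref{prop:public}, the exact profit-maximizing information structure in a given market, and a market-by-market version of Table \ref{tab:summary} for three or more firms.

\begin{thebibliography}{99}

\bibitem[Bergemann et~al.(2015)Bergemann, Brooks, and Morris]{bbm15}
Bergemann, D., B. Brooks, and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105(3), 921--957.

\bibitem[Bergemann et~al.(2017)Bergemann, Brooks, and Morris]{bbm17}
Bergemann, D., B. Brooks, and S. Morris (2017). First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85(1), 107--143.

\bibitem[Bergemann et~al.(2020)Bergemann, Brooks, and Morris]{bbm20}
Bergemann, D., B. Brooks, and S. Morris (2020). Competition and public information: A note. Cowles Foundation discussion paper.

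\bibitem[Bergemann et~al.(2021)Bergemann, Brooks, and Morris]{bbm21}
Bergemann, D., B. Brooks, and S. Morris (2021). Search, information, and prices. \emph{Journal of Political Economy} 129(8), 2275--2319.

\bibitem[Bergemann et~al.(2024)Bergemann, Brooks, and Morris]{bbm24}
Bergemann, D., B. Brooks, and S. Morris (2024). On the alignment of consumer surplus and total surplus under competitive price discrimination. Cowles Foundation Discussion Paper 2373R1.

\bibitem[Elliott et~al.(2026)Elliott, Galeotti, Koh, and Li]{egkl}
Elliott, M., A. Galeotti, A. Koh, and W. Li (2026). Market segmentation through information. \emph{Review of Economic Studies}, advance online publication.

\bibitem[Glicksberg(1952)]{glicksberg}
Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3(1), 170--174.

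\bibitem[Jann and Schottm\"uller(2015)]{js}
Jann, O. and C. Schottm\"uller (2015). Correlated equilibria in homogeneous good Bertrand competition. \emph{Journal of Mathematical Economics} 57, 31--37.

\bibitem[Li(2020)]{li}
Li, W. (2020). Using information to amplify competition. arXiv:2010.05342.

\bibitem[Narasimhan(1988)]{narasimhan}
Narasimhan, C. (1988). Competitive promotional strategies. \emph{Journal of Business} 61(4), 427--449.

\bibitem[Shi and Zhang(2020)]{sz}
Shi, X. and J. Zhang (2020). Welfare of price discrimination and market segmentation in duopoly. University of Toronto Working Paper 682.

\bibitem[Shilony(1977)]{shilony}
Shilony, Y. (1977). Mixed pricing in oligopoly. \emph{Journal of Economic Theory} 14(2), 373--388.

\bibitem[Tekdir(2026)]{tekdir}
Tekdir, I. (2026). The welfare limits of market segmentation with captive consumers. arXiv:2610.39139.

\bibitem[Varian(1980)]{varian}
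Varian, H. R. (1980). A model of sales. \emph{American Economic Review} 70(4), 651--659.

\bibitem[Xu et~al.(2026)Xu, Zhang, and Zhao]{xzz}
Xu, Z., M. Zhang, and W. Zhao (2026). A note on market segmentation and Bertrand competition. arXiv:2608.07918.

\end{thebibliography}

\end{document}
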